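\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Condition}{Condition}
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A\arabic{Lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\begin{document}
\title{Directional FDR control without a regression model:\\ a dimension-free reduction to the Gaussian linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-sample guarantees for the signs reported by a knockoff filter rest on Gaussian noise of constant variance.
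We show that when the distribution of the features is known, the signs of their \emph{average effects} can be inferred with no model for the response and no restriction on the number of features.
From $n$ observations of an arbitrary response in $[-1,1]$, we construct synthetic data whose law is within total variation distance $3/\sqrt n$ of a fixed-design Gaussian linear model with the average effects as its coefficients.
The bound does not involve the dimension.
Every procedure for that model, including the response-guided knockoff filter, therefore yields finite-sample directional false discovery rate (FDR) control for arbitrary bounded regressions.
We also determine the best possible accuracy of such a reduction: if any fixed fraction of the signal may be given up, the optimal error is $\exp\{-\Theta(\sqrt n)\}$.
For unbounded responses we prove a dimension-free relative entropy bound, which gives directional FDR control up to a term that vanishes as the number of discoveries grows.
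\end{abstract}

\section{Introduction}

An investigator who screens mutations for drug resistance wants to know which of them raise it.
Mutations interact, however, and resistance may be recorded only as present or absent.
A mutation can raise resistance on one genetic background and lower it on another.
There is then no true linear coefficient whose sign could be reported, but one can still ask whether the mutation raises resistance \emph{on average}.

Suppose we observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$.
The law of $X$ is known and the law of $Y$ given $X$ is arbitrary.
Write $m(x)\equiv\E(Y\mid X=x)$.
For $X\sim\N(0,\Sigma)$ with $\Sigma\succ0$, the vector of average effects is
\begin{equation}\label{eq:theta}
\theta\equiv\Sigma^{-1}\E(XY).
\end{equation}
These are the population least squares coefficients.
By Stein's identity they equal $\E\nabla m(X)$ whenever $m$ is smooth with an integrable gradient \citep{stoker}.
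Section~\ref{sec:scores} defines average effects for other feature distributions.

For a selected set $\hat{\mathcal S}\subseteq[p]$ with reported signs $\hat d_j\in\{\pm1\}$, the \emph{directional FDR} is
\begin{equation}\label{eq:fdr}
\mathrm{FDR}_{\rm dir}\equiv\E(\mathrm{FDP}_{\rm dir}),\qquad
\mathrm{FDP}_{\rm dir}\equiv\frac{|\{j\in\hat{\mathcal S}:\hat d_j\theta_j\le0\}|}{|\hat{\mathcal S}|\vee1}.
\end{equation}
When every $\hat d_j$ equals a sign $d$ chosen in advance, this is the \emph{prespecified} directional FDR of \citet{freestone}.
They control it in the fixed-design Gaussian linear model with $n>p+2$.
They observe that their proof depends on that model, and they ask for a counterpart under model-X assumptions, where only the law of $X$ is known.

The difficulty is that $d\theta_j\le0$ is a very weak hypothesis.
It constrains one moment and implies no symmetry of the data.
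A null feature may influence $Y$ strongly, so the exchangeability argument behind model-X knockoffs says nothing about it.

We first show that an arbitrary bounded regression can be \emph{converted} into a Gaussian linear model.
The synthetic data of Algorithm~\ref{alg:main} are within total variation distance $3/\sqrt n$ of such a model with coefficient vector $\theta$, whatever the value of $p$ (Theorem~\ref{thm:tv}).
No sparsity, smoothness or monotonicity is assumed.
Running a fixed-design filter at level $\alpha-3/\sqrt n$ then controls \eqref{eq:fdr} at level $\alpha$.
For Gaussian features the synthetic model has unit noise variance and Gram matrix $(1-o(1))n\Sigma$.

We then find the limits of this conversion.
The signal strength cannot be improved by any constant factor.
If a constant fraction of it is given up, the smallest error achievable in all dimensions is $\exp\{-\Theta(\sqrt n)\}$ (Theorem~\ref{thm:sharp}).
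We also treat unbounded responses, at the noise level of the residuals from any fixed predictor.
There the usual knockoff contrasts are within a bounded relative entropy of independent Gaussians (Theorems~\ref{thm:kl} and~\ref{thm:fdp}).

\subsection{Review of the signed and model-X knockoff filters}\label{sec:review}

A knockoff filter pairs each feature with a control and computes statistics $W_1,\dots,W_p$.
Exchanging feature $j$ with its control negates $W_j$ and leaves the other statistics unchanged.
Selective SeqStep+ \citep[SSS+;][]{bc15}, applied to a set $\mathcal J\subseteq[p]$, returns
\begin{equation}\label{eq:sss}
\hat{\mathcal S}=\{j\in\mathcal J:W_j\ge\tau\},\qquad
\tau=\min\Bigl\{t:\frac{1+|\{j\in\mathcal J:W_j\le-t\}|}{|\{j\in\mathcal J:W_j\ge t\}|\vee1}\le\alpha\Bigr\},
\end{equation}
where $t$ ranges over the nonzero $|W_j|$ and $\min\emptyset=\infty$.

Let $\mathbf y\sim\N(\mathbf X\beta,\sigma^2I_n)$ with $\mathbf X$ fixed, and read \eqref{eq:fdr} with $\theta=\beta$.
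For $n\ge2p$, the fixed-X filter with $\hat d_j=\sign\{(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf y\}$ has $\mathrm{FDR}_{\rm dir}\le\alpha$ \citep[Theorem~1]{bc19}.
The signed filter takes $\mathcal J=\{j:\hat d_j\sign W_j=d\}$ and controls the prespecified directional FDR.
So does the response-guided filter, which needs only $n>p+2$, and variants of it control the false discovery exceedance and the $k$-familywise error rate \citep[Proposition~1, Theorems~1 and~2]{freestone}.

A model-X knockoff $\tilde X$ is independent of $Y$ given $X$, and the law of $(X,\tilde X)$ is invariant under exchanging any $X_j$ with $\tilde X_j$ \citep{candes}.
The resulting filter controls the FDR for the hypotheses that $Y$ is independent of $X_j$ given $X_{-j}$.
For $X\sim\N(0,\Sigma)$, the Gaussian construction with separation parameters $s_j>0$ satisfies
\begin{equation}\label{eq:gk}
X-\tilde X\sim\N(0,2\diag\{s_j\}),\qquad \E(X-\tilde X\mid X)=\diag\{s_j\}\Sigma^{-1}X,
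\end{equation}
and $X-\tilde X$ is independent of $X+\tilde X$.

Section~\ref{sec:methods} explains why these tools do not suffice for average effects and develops the reduction.
Section~\ref{sec:results} establishes its optimality, and Section~\ref{sec:discussion} discusses its limitations.
Proofs are in Appendix~\ref{app}.

\section{Methods}\label{sec:methods}

We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $\KL(P\,\|\,Q)$ for relative entropy in nats.
A random vector stands for its law in these expressions.

\subsection{Naive approaches to average effects}\label{sec:naive}

\subsubsection{Attaching signs to model-X discoveries}
Let $X\sim\N(0,I_p)$ with $p\ge1/\alpha>1$, let $\tilde X$ be an independent copy, and let $Y=\prod_j\sign X_j$.
Every feature matters, but $\theta=0$.
Look for a set $I$ of features whose exchange with their knockoffs makes the product of signs reproduce all $n$ responses.
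If there is exactly one such set, put $W_j=-1$ on $I$ and $W_j=1$ elsewhere. Otherwise put $W=0$.

This is a valid model-X statistic.
The empty set always fits, and each other set fits with probability $2^{-n}$.
So all $p$ features are selected with probability at least $1-2^{p-n}$, and $\mathrm{FDR}_{\rm dir}\ge1-2^{p-n}$ however the signs are estimated.

\subsubsection{Appealing to a central limit theorem}
One could instead treat $n^{-1/2}\sum_iY_iX_i$ as a Gaussian vector with covariance $\E(Y^2)\Sigma$.
This covariance is wrong in general.
With $\Sigma=I_p$ and $\E Y^2=1$, the first coordinate has variance $1-2/\pi$ if $Y=\sign X_1$, and variance $3$ if $Y$ is $X_1$ times an independent fair sign.

Even the right covariance is not enough in high dimensions.
Let each summand be $\N(0,\frac12I_p)$ or $\N(0,\frac32I_p)$ with equal probability.
For any odd $n$, the total variation distance between the normalised sum and $\N(0,I_p)$ tends to one as $p\to\infty$, because the squared norm tells them apart.

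\subsection{Gaussian scores and average effects}\label{sec:scores}

Knowledge of the feature distribution enters only through the following condition.

\begin{Condition}[Gaussian score]\label{cond:score}
From $X$ and independent randomness one can compute a pair $(\xi,Z)$ such that $\xi\sim\N(0,I_p)$ is independent of $Z$ and, for every square-integrable response,
\[
\mu\equiv\E(Y\xi)=\Lambda\theta,
\]
where $\Lambda$ is a known invertible matrix.
\end{Condition}

The side information $Z$ is used only in Section~\ref{sec:extension}.
There are three basic constructions.

\begin{enumerate}
\item[(a)] \emph{Gaussian features.} Take $\xi=\Sigma^{-1/2}X$ and $Z$ constant. Then $\Lambda=\Sigma^{1/2}$.

\item[(b)] \emph{Gaussian knockoffs.} Take $\xi_j=(X_j-\tilde X_j)/\sqrt{2s_j}$ and $Z=X+\tilde X$. By \eqref{eq:gk}, $\Lambda=\diag\{\sqrt{s_j/2}\}$.

\item[(c)] \emph{Arbitrary features.} Take any model-X knockoff $\tilde X$.
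Let $X^{j+}$ and $X^{j-}$ be $X$ with its $j$th entry replaced by the larger and the smaller of $X_j$ and $\tilde X_j$, and define
\begin{equation}\label{eq:thetagen}
\theta_j\equiv\E\{m(X^{j+})-m(X^{j-})\}.
\end{equation}
Let $Z$ consist of the unordered pairs $\{X_j,\tilde X_j\}$, and let $\epsilon_j=\sign(X_j-\tilde X_j)$, with ties broken by fair coins.
By exchangeability, $\epsilon$ is uniform on $\{\pm1\}^p$ given $Z$, so $\E(Y\epsilon_j)=\theta_j/2$.
Take $\xi_j=\epsilon_j|\zeta_j|$ with independent standard normals $\zeta_j$. Then $\Lambda=(2\pi)^{-1/2}I_p$.
\end{enumerate}

The effect \eqref{eq:thetagen} is the mean change in the response when $X_j$ is raised with the other features held fixed.
For a binary feature it is a weighted average treatment effect with known nonnegative weights.
In a factorial experiment with independently assigned binary factors and an independent copy as the knockoff, it is a positive multiple of the usual main effect.
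In all three cases $\theta_j=0$ if $Y$ is independent of $X_j$ given $X_{-j}$.
Control of \eqref{eq:fdr} therefore implies the usual model-X guarantee.

\subsection{The Gaussianised filter}\label{sec:filter}

Suppose the response is bounded and has been rescaled to $[-1,1]$.
Algorithm~\ref{alg:main} rounds each response to a random sign, sums the signed scores, and replaces a small random number of terms by noise.
A response coded as $\pm1$ is left unchanged by the rounding.
Put
\[
a_n\equiv\sqrt n-4\sqrt{\log n}.
\]

\begin{algorithm}[ht]
\caption{\bf Gaussianised filter}\label{alg:main}
\begin{algorithmic}[1]
\Require observations $(X_i,Y_i)_{i=1}^n$ with $|Y_i|\le1$ and $n\ge100$; scores $\xi_i$ satisfying Condition~\ref{cond:score}, generated independently for each row; a procedure $\Psi$ for the fixed-design Gaussian linear model
\State Draw $B_i\in\{\pm1\}$ independently, with $B_i=1$ with probability $(1+Y_i)/2$
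\State Draw $N\sim\mathrm{Poisson}(a_n\sqrt n)$, $G\sim\N(0,I_p)$ and $G'\sim\N(0,I_{p+2})$ independently
\State $T\gets n^{-1/2}\bigl(\sum_{i\le N}B_i\xi_i+\sqrt{n-N}\,G\bigr)$ if $N\le n$, and $T\gets G$ otherwise
\State $\mathbf X^*\gets\begin{bmatrix}a_n\Lambda\\0\end{bmatrix}\in\mathbb R^{(2p+2)\times p}$, \quad $\mathbf y^*\gets\begin{bmatrix}T\\G'\end{bmatrix}$
\State \Return $\Psi(\mathbf X^*,\mathbf y^*)$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:tv}
Assume Condition~\ref{cond:score}. For every $n\ge100$, every $p$ and every conditional law of $Y\in[-1,1]$ given $X$,
\[
\TV\bigl(T,\N(a_n\mu,I_p)\bigr)\le\frac3{\sqrt n}.
\]
Hence $\mathbf y^*$ is within the same distance of $\N(\mathbf X^*\theta,I_{2p+2})$.
\end{Theorem}

The matrix $\mathbf X^*$ is deterministic, and false discovery proportions, true positive proportions and indicators all lie in $[0,1]$.
The next statement is therefore immediate.

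\begin{Corollary}\label{cor:fdr}
In the setting of Theorem~\ref{thm:tv}, suppose $\Psi$ controls the directional FDR, or the prespecified directional FDR, at level $\alpha-3/\sqrt n>0$ in the Gaussian linear model.
Then Algorithm~\ref{alg:main} controls the same error rate for the average effects at level $\alpha$.
Its power, and the probability of any event concerning its output, are within $3/\sqrt n$ of their values when $\mathbf y^*\sim\N(\mathbf X^*\theta,I_{2p+2})$.
\end{Corollary}

The synthetic design has $2p+2$ rows, so $\Psi$ may be any of the fixed-design filters in Section~\ref{sec:review}, even if $p$ is far larger than $n$.
Normalising its columns only multiplies each $\theta_j$ by a positive number.
Guarantees for false discovery exceedance, the $k$-familywise error rate and simultaneous confidence intervals transfer in the same way.
With scores (b) or (c), the Gaussian limit has independent coordinates.
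One may then also apply the procedure of \citet{bh} to the one-sided $p$-values $\Phi(-dT_j)$.

The reason that $p$ disappears is as follows.
The vector $B\xi$ has density $1+f$ relative to the standard Gaussian, where $f$ is odd and $|f|\le1$.
Its Hermite expansion has linear term $\mu^\top x$ and no quadratic term.
The higher terms have total $L^2$ norm at most one, however many of them there are.
Averaging with Gaussian noise damps the term of degree $k$ by a factor of order $n^{-k/2}$, so each observation contributes a shift and an error of order $n^{-3/2}$.
The Poisson sample size restores the variance $\mu\mu^\top$ that a fixed sample size would lack.

\subsection{Related literature}

The closest sign guarantees are those of \citet{bc19} and \citet{freestone}; see also \citet{cao}.
\citet{bc19} allow a nonlinear mean and handle $p>n$ by screening.
Their noise is Gaussian with constant variance, and their high-dimensional targets are the coefficients of the screened submodel unless every relevant feature survives the screen.
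\citet{jj} obtain asymptotic directional FDR control in sparse linear models.
Treating least squares coefficients as targets under misspecification follows \citet{buja}, among others.
One could also test each $\theta_j$ separately and apply the correction of \citet{by}, at the cost of a factor of order $\log p$ in the level.
Theorem~\ref{thm:tv} supplies the joint law, which makes that correction unnecessary.

\citet{lf} show that a fixed-X filter needs only a Gaussian estimator, and extend it to asymptotically normal estimators in fixed dimension.
GhostKnockoffs \citep{he,chen} work from $\sum_iY_iX_i$ and are exact for conditional independence hypotheses.
\citet{tah} show that, with Gaussian features, the lasso has the same asymptotic error in a single-index model as in a suitable linear model.

High-dimensional central limit theorems hold over convex sets when $p$ is at most a small power of $n$ \citep{bentkus}, and over rectangles when $\log p$ is \citep{cck}.
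Theorem~\ref{thm:tv} concerns a special class of summands, but it holds over all Borel sets and for all $p$.
We know of no earlier reduction of this kind for an unrestricted regression function.

Several ingredients are classical.
The statement is a bound on Le Cam's deficiency, and Poissonisation plays a related role in \citet{nussbaum}.
Our interpolation is Lindeberg's method with a Hermite expansion in place of a Taylor expansion.
Theorem~\ref{thm:sharp} adapts the trigonometric arguments behind Pisier's bound on the Rademacher projection and Bourgain's matching example \citep{pisier,bourgain,iyer}.
The proof of Theorem~\ref{thm:fdp} uses a supermartingale of the type in \citet{kr}.

\subsection{Extension to unbounded responses and flexible statistics}\label{sec:extension}

In Theorem~\ref{thm:tv} the noise level is set by the range of $Y$, and the analyst sees only $T$.
Both restrictions can be relaxed if we ask for bounded relative entropy instead of small total variation.

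Let $\hat m$ be a fixed square-integrable predictor, such as a constant or a model fitted to independent data.
Let $R$ be a discrete random variable whose conditional mean given $(X,Y,\xi,Z)$ is $Y-\hat m(X)$.
A residual that is already discrete can be used as it is.
Otherwise it can be rounded at random to an adjacent point of a grid of width $h$, which adds at most $h^2/4$ to its variance.
Write $\mathbf R=(R_i)_{i\le n}$ and $\mathbf Z=(Z_i)_{i\le n}$, and define
\begin{equation}\label{eq:that}
\hat T\equiv\frac{\sum_iR_i\xi_i+n\,\E\{\hat m(X)\xi\}}{\|\mathbf R\|},
\end{equation}
with $\hat T=0$ if $\mathbf R=0$.
The expectation in \eqref{eq:that} involves only the known law of $X$.
Let $q$ be the probability mass function of $R$, assume $0<\E R^4<\infty$, and put
\[
\sigma^2\equiv\E R^2,\qquad \nu\equiv\frac{\E R^4}{\sigma^4},\qquad J\equiv\frac1{\sigma^2}\,\E\Bigl\{R^2\log\frac1{q(R)}\Bigr\}.
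\]

\begin{Theorem}\label{thm:kl}
Assume Condition~\ref{cond:score}.
Let $K$ be the relative entropy of the conditional law of $\hat T$ given $(\mathbf R,\mathbf Z)$ with respect to $\N(n\mu/\|\mathbf R\|,I_p)$, with $K=0$ if $\mathbf R=0$.
Then, for all $n$ and $p$,
\[
\E\Bigl(\frac{\|\mathbf R\|^2}{n\sigma^2}K\Bigr)\le J.
\]
If $R\in\{\pm1\}$, this gives $\E K\le\log2$. If $R$ takes values in a grid of width $h$, then
\[
J\le\log\nu+\tfrac12\log\bigl\{2\pi e\,(\nu\sigma^2/h^2+1/12)\bigr\}.
\]
\end{Theorem}

For a binary response, the whole vector $n^{-1/2}\sum_iY_i\xi_i$ is thus within one bit of a Gaussian sequence model.
Any two laws satisfy $P(A)\log\{1/Q(A)\}\le\KL(P\,\|\,Q)+\log2$.
So if $J$ and $\nu$ stay bounded as $n\to\infty$, every event of vanishing probability in the Gaussian model also has vanishing probability in the regression.
In particular, constant limits in probability of true positive proportions carry over.
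For false discoveries there is a finite-sample statement.

\begin{Condition}[Masking]\label{cond:mask}
$W_j=A_j\sign\hat T_j$, where $(A_1,\dots,A_p)$ depends only on $\mathbf R$, $\mathbf Z$, $(|\hat T_j|)_{j\le p}$ and independent randomness.
\end{Condition}

Any learning algorithm may be trained on $(\mathbf Z,\mathbf R)$ to produce the $A_j$.
With score (b) and constant $\hat m$, the sign of $\hat T_j$ is that of $(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf R$.
Condition~\ref{cond:mask} then holds for every antisymmetric function of $(\mathbf X^\top\mathbf R,\tilde{\mathbf X}^\top\mathbf R,\|\mathbf R\|)$, including the GhostKnockoff statistics built from these summaries.

\begin{Theorem}\label{thm:fdp}
Use score \textup{(b)} or \textup{(c)} and assume Condition~\ref{cond:mask}.
Apply SSS+ at level $\alpha$ to $\mathcal J=[p]$ or to $\mathcal J=\{j:\sign A_j=d\}$, and report $\hat d_j=\sign\hat T_j$.
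Then, for all $n$, $p$ and $k\ge1$,
\[
\E\bigl(\mathrm{FDP}_{\rm dir}\,1\{|\hat{\mathcal S}|\ge k\}\bigr)\le\alpha+2\sqrt{\frac{\alpha C_0}k}+\frac{2C_0}k+e^{-n/(8\nu)},\qquad C_0\equiv4J+2\log2.
\]
If $R\in\{\pm1\}$, one may take $C_0=4\log2$ and omit the exponential term.
\end{Theorem}

The left side is the directional FDR of the filter that reports its list only when the list has at least $k$ members.

\section{Results}\label{sec:results}

We assess the reduction by comparing it with the best that any method could achieve.

\subsection{The optimal accuracy of a Gaussian reduction}

Let $\mathcal P_p$ be the set of laws of $(\xi,Y)$ with $\xi\sim\N(0,I_p)$ and $|Y|\le1$.
For $\kappa>0$ define
\[
\delta^*(n,\kappa)\equiv\sup_{p\ge1}\ \inf_T\ \sup_{P\in\mathcal P_p}\TV\bigl(T,\N(\kappa\sqrt n\,\mu,I_p)\bigr),
\]
where $T$ ranges over all randomised functions of $n$ independent observations from $P$.

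\begin{Theorem}\label{thm:sharp}
For every $\kappa\in(0,1)$ there are constants $c,C>0$ such that, for all sufficiently large $n$,
\[
e^{-C\sqrt n}\le\delta^*(n,\kappa)\le e^{-c\sqrt n}.
\]
The lower bound already holds for binary responses with $p=\lceil4\pi^2n/\kappa^2\rceil$.
For every $\kappa>1$, $\liminf_n\delta^*(n,\kappa)>0$.
\end{Theorem}

The last statement shows that the signal strength $a_n\sim\sqrt n$ in Theorem~\ref{thm:tv} is optimal to first order.
The upper bound is attained by a version of Algorithm~\ref{alg:main} with explicit random weights, chosen to cancel the Hermite terms from degree three up to a degree of order $\sqrt n$.
With that version, and an arbitrarily small fixed loss of signal, the correction $3/\sqrt n$ in Corollary~\ref{cor:fdr} becomes $e^{-c\sqrt n}$.
The lower bound shows that no reduction can be exact.

\subsection{The information retained by the reduction}

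A procedure that sees all the data might still do much better than one that sees only $T$.
In a logistic model with weak signals it cannot.

\begin{Proposition}\label{prop:suff}
Let $X\sim\N(0,\Sigma)$ and $Y\in\{\pm1\}$, with $m(x)=\tanh(\beta^\top x)$ and $w^2\equiv\beta^\top\Sigma\beta\le1$.
Compute $T$ by Algorithm~\ref{alg:main} with score \textup{(a)}.
There is a randomised function of $T$, not depending on $\beta$, whose law is within total variation distance
\[
3/\sqrt n+\sqrt n\,w^2+2w\sqrt{\log n}
\]
of the law of the full sample $(X_i,Y_i)_{i\le n}$.
\end{Proposition}

Suppose, for example, that $\Sigma$ has bounded eigenvalues and that $\beta$ has $k$ nonzero entries of order $\sqrt{(\log p)/n}$.
The bound vanishes when $k\log p=o(\sqrt n)$.
In that regime the power of every procedure is asymptotically matched by a function of $T$.

\section{Discussion}\label{sec:discussion}

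A known feature distribution makes the inferential tools of the Gaussian linear model available for the average effects of any bounded response, in any dimension.
The response-guided filter of \citet{freestone} thereby acquires a model-X version with finite-sample prespecified directional FDR control.
The null features may be strongly nonlinear or may interact with one another.

The approach has limitations.
Our guarantees average over the features, whereas fixed-X guarantees condition on them, and we have not studied errors in the feature distribution.
Algorithm~\ref{alg:main} is randomised, and it is inefficient when the standard deviation of $Y$ is small compared with its range.
Theorem~\ref{thm:fdp} avoids that loss but is useful only when there are many discoveries.
Score (c) discards the magnitude of $X_j-\tilde X_j$ and is inefficient when the two usually coincide, so our optimality statements concern Gaussian features.
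Some restriction such as Condition~\ref{cond:mask} is needed, as the first example in Section~\ref{sec:naive} shows.
Finally, we have not optimised the constants or run numerical experiments.

\appendix
\section{Proofs}\label{app}

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^p$ and $G\sim\gamma$ is independent of all other variables.
We use the Poisson tail bound
\begin{equation}\label{eq:pois}
\PP\{\mathrm{Poisson}(\lambda)\ge\lambda+x\}\le\exp\Bigl\{-\frac{x^2}{2(\lambda+x)}\Bigr\},\qquad x\ge0.
\end{equation}

\subsection{Key lemmas for Theorems~\ref{thm:tv} and~\ref{thm:sharp}}

Let $V\equiv B\xi$, with $B$ as in Algorithm~\ref{alg:main}.
Let $U$ be a weight independent of $V$ with $|U|\le L$, and put
\[
\Delta(s)\equiv\sup_{k\ge3,\ k\text{ odd}}|\E U^k|\,s^{-k/2}.
\]
For a Borel function $g:\mathbb R^p\to[0,1]$ and $s>0$, let $g_s(x)\equiv\E g(x+\sqrt s\,G)$.
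This function is smooth, with $\nabla g_s(x)=s^{-1/2}\E\{g(x+\sqrt s\,G)G\}$.

\begin{Lemma}[One observation]\label{lem:one}
For all $x\in\mathbb R^p$ and $s>L^2$,
\[
\bigl|\E g_{s-U^2}(x+UV)-g_s(x)-(\E U)\,\mu^\top\nabla g_s(x)\bigr|\le\Delta(s)/2.
\]
\end{Lemma}

\begin{proof}
Let $b(x)=\E(B\mid\xi=x)$. By the symmetry of $\gamma$, the density of $V$ relative to $\gamma$ is
\[
\frac{1+b(x)}2+\frac{1-b(-x)}2=1+f(x),\qquad f(x)\equiv\frac{b(x)-b(-x)}2.
\]
The function $f$ is odd and $|f|\le1$.
Its orthogonal Hermite expansion is therefore $f=\sum_{k\text{ odd}}f_k$, with $\sum_k\|f_k\|^2_{L^2(\gamma)}\le1$.
Since $\int xf\,d\gamma=\E V=\mu$, we have $f_1(x)=\mu^\top x$.

For $|\rho|<1$, Mehler's formula shows that $\rho V+\sqrt{1-\rho^2}\,G$ has density $1+\sum_k\rho^kf_k$ relative to $\gamma$.
Take $\rho=U/\sqrt s$ and average over $U$:
\[
\E g_{s-U^2}(x+UV)-g_s(x)=\sum_{k\text{ odd}}(\E U^k)\,s^{-k/2}\,\E\{g(x+\sqrt s\,G)f_k(G)\}.
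\]
The term $k=1$ equals $(\E U)\mu^\top\nabla g_s(x)$.
The function $\sum_{k\ge3}(\E U^k)s^{-k/2}f_k$ has mean zero and, by orthogonality, $L^2(\gamma)$ norm at most $\Delta(s)$.
Replace $g$ by $g-1/2$ in the remaining terms and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{Lemma}[Poisson interpolation]\label{lem:interp}
Let $(U_i,V_i)_{i\ge1}$ be independent copies of $(U,V)$, let $N\sim\mathrm{Poisson}(\lambda)$ be independent of them, and let $v\ge r>L^2$.
Let $\Gamma$ be any random vector which, on the event $\Omega\equiv\{\sum_{i\le N}U_i^2\le v-r\}$, equals
\[
\sum_{i\le N}U_iV_i+\Bigl(v-\sum_{i\le N}U_i^2\Bigr)^{1/2}G.
\]
Then
\[
\TV\bigl(\Gamma,\N(\lambda(\E U)\mu,vI_p)\bigr)\le\PP(\Omega^c)+\lambda\Delta(r)/2.
\]
If $U\equiv1$, the last term may be replaced by $(r-1)^{-1/2}-v^{-1/2}$.
\end{Lemma}

\begin{proof}
Realise $N$ as the value at time one of a Poisson process $(N_t)$ of rate $\lambda$. Put
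\[
s_t=v-\sum_{i\le N_t}U_i^2,\qquad x_t=\sum_{i\le N_t}U_iV_i+(1-t)\lambda(\E U)\mu,\qquad t_*=1\wedge\inf\{t:s_t<r\}.
\]
For $t\le t_*$ we have $s_t\ge r-L^2>0$, so $M_t\equiv g_{s_t}(x_t)\in[0,1]$ is well defined.
The initial value $M_0$ is the expectation of $g$ under the target Gaussian law.
On $\Omega$ we have $t_*=1$, and $M_1$ is the conditional expectation of $g(\Gamma)$ given the process.
Hence $|\E g(\Gamma)-\E M_{t_*}|\le\PP(\Omega^c)$.

Between jumps, $M_t$ has derivative $-\lambda(\E U)\mu^\top\nabla g_{s_t}(x_t)$.
Jumps occur at rate $\lambda$, and a jump from the state $(s,x)$ has mean size $\E g_{s-U^2}(x+UV)-g_s(x)$.
All these quantities are bounded up to time $t_*$.
Dynkin's formula and Lemma~\ref{lem:one} give
\[
|\E M_{t_*}-M_0|\le\frac\lambda2\,\E\int_0^{t_*}\Delta(s_t)\,dt\le\frac{\lambda\Delta(r)}2.
\]
If $U\equiv1$, then $\Delta(s)=s^{-3/2}$ for $s\ge1$, and the process spends expected time at most $1/\lambda$ in each state $s=v-i$.
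The middle expression is then at most
\[
\frac12\sum_{i\ge0:\,v-i\ge r}(v-i)^{-3/2}\le\frac12\int_{r-1}^vs^{-3/2}\,ds=(r-1)^{-1/2}-v^{-1/2}.
\]
Taking the supremum over $g$ completes the proof.
\end{proof}

\begin{Lemma}[Cancelling weights]\label{lem:weights}
Let $0<\eta<1/2$, $L>1$ and $\phi_0=\arcsin(1/L)$.
Let $D\ge1$ be an integer with $2D\phi_0\le\eta$, and put $b=D/(4L^2)$.
There is a random variable $U$ with $|U|\le L$ such that
\[
\E U\ge\frac{1-\eta}{1+\eta},\qquad \E U^k=0\ \text{ for odd }3\le k\le D+2,\qquad \E\bigl(U^2e^{bU^2}\bigr)\le(1+\eta)e^{2b}.
\]
\end{Lemma}

\begin{proof}
The interpolation formula of M.~Riesz \citep[Chapter~X]{zygmund} states that every trigonometric polynomial $F$ of degree at most $2D$ satisfies
\[
F'(0)=\sum_{l=1}^{4D}c_lF(\psi_l),\qquad \psi_l=\frac{(2l-1)\pi}{4D},\qquad c_l=\frac{(-1)^{l+1}}{8D\sin^2(\psi_l/2)},\qquad\sum_l|c_l|=2D.
\]
Let $Q$ be an odd polynomial of degree at most $D$.
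Apply the formula to $F(\psi)=Q\{L\sin(\phi+\psi)\}\cos^D\psi$, for which $F'(0)$ is the derivative of $Q(L\sin\phi)$ in $\phi$.
Integrating over $\phi\in[0,\phi_0]$ and using that $Q$ is odd gives
\begin{equation}\label{eq:riesz}
Q(1)=\int Q(u)\,\omega(du).
\end{equation}
Here $\omega$ is the sum over $l$ of the images of the measures $|c_l\cos^D\psi_l|\,d\phi$ on $[0,\phi_0]$ under the maps
\[
\phi\mapsto u=\sign(c_l\cos^D\psi_l)\,L\sin(\phi+\psi_l).
\]
The total mass of $\omega$ is at most $2D\phi_0\le\eta$.
Each $\psi_l$ is at distance at least $\pi/(4D)\ge2\phi_0$ from the multiples of $\pi$, so $1\le|u|\le L$ on the support of $\omega$.
Moreover $u^2\le2+2L^2\sin^2\psi_l$ and $|\cos\psi_l|^D\le\exp(-\frac D2\sin^2\psi_l)$.
Hence $\int e^{bu^2}\omega(du)\le\eta e^{2b}$.

Define the law of $U$ by
\[
\E\varphi(U)=\frac1{C_1}\Bigl\{\varphi(1)+\int\varphi(-u)\,u^{-2}\,\omega(du)\Bigr\},
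\]
where the normalising constant $C_1$ lies in $[1,1+\eta]$.
For odd $3\le k\le D+2$, equation \eqref{eq:riesz} with $Q(u)=u^{k-2}$ gives $\E U^k=0$.
Also $C_1\E U=1-\int u^{-1}\omega(du)\ge1-\eta$, and $C_1\E(U^2e^{bU^2})\le e^b+\eta e^{2b}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv}}

Put $r=\sqrt{n\log n}$ and $\lambda=a_n\sqrt n=n-4r$.
For $n\ge100$ we have $\lambda>0$ and $r-1\ge2\sqrt n$.
We split the sum into two halves, each of which smooths the other.

Let $P$ be the law of $\Gamma$ in Lemma~\ref{lem:interp} with $U\equiv1$ and with $(\lambda/2,n/2,r)$ in place of $(\lambda,v,r)$, taking $\Gamma=0$ off $\Omega$.
Let $Q=\N(\lambda\mu/2,(n/2)I_p)$.
By \eqref{eq:pois}, $\PP(\Omega^c)\le e^{-r^2/n}=1/n$. Therefore
\[
\TV(P,Q)\le\frac1n+(r-1)^{-1/2}-(n/2)^{-1/2}\le(r-1)^{-1/2}.
\]
Adding independent $\N(0,(n/2)I_p)$ noise to $\Gamma$ gives a vector of the form in Lemma~\ref{lem:interp} with parameters $(\lambda/2,n,n/2+r)$ and the same event $\Omega$.
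After a shift by $\lambda\mu/2$, this yields
\[
\TV(P*Q,Q*Q)\le\frac1n+\frac{\sqrt2-1}{\sqrt n}.
\]
Now use the identity
\[
P*P-Q*Q=(P-Q)*(P-Q)+2(P*Q-Q*Q).
\]
The total mass norm of signed measures is submultiplicative under convolution, and it equals twice the total variation distance for a difference of probability measures. Hence
\[
\TV(P*P,Q*Q)\le\frac2{r-1}+\frac2n+\frac{2(\sqrt2-1)}{\sqrt n}.
\]
Write the count $N$ in Algorithm~\ref{alg:main} as the sum of the two independent counts that define $P*P$.
When both are at most $n/2-r$, the conditional law of the sum of the two halves is that of $\sqrt n\,T$.
So $\TV(\sqrt n\,T,P*P)\le2/n$.
Since $Q*Q=\N(\lambda\mu,nI_p)$,
\[
\TV\bigl(T,\N(a_n\mu,I_p)\bigr)\le\frac1{\sqrt n}+\frac4n+\frac{2(\sqrt2-1)}{\sqrt n}\le\frac3{\sqrt n}.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:kl}}

We use the Shannon--Stam inequality \citep{dct}.
It states that for independent vectors $\zeta_i$ with densities and finite second moments, and weights with $\sum_iw_i^2=1$, the differential entropy of $\sum_iw_i\zeta_i$ is at least the $w_i^2$-weighted average of the differential entropies of the $\zeta_i$.
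For centred vectors the second moments add, so
\begin{equation}\label{eq:stam}
\KL\Bigl(\sum_iw_i\zeta_i\,\Big\|\,\gamma\Bigr)\le\sum_iw_i^2\KL(\zeta_i\,\|\,\gamma).
\end{equation}
We also use the identity
\begin{equation}\label{eq:shift}
\KL\{\zeta\,\|\,\N(x,I_p)\}=\KL(\zeta-\E\zeta\,\|\,\gamma)+\tfrac12\|\E\zeta-x\|^2.
\end{equation}

Given $(\mathbf R,\mathbf Z)$, the scores $\xi_i$ are independent.
Let $q(\cdot\mid z)$ be the conditional mass function of $R$ given $Z=z$.
Since $\xi$ is independent of $Z$, Bayes' rule shows that the conditional density of $\xi_i$ relative to $\gamma$ is at most $1/q(R_i\mid Z_i)$.
Its relative entropy $K_i$ with respect to $\gamma$ therefore satisfies $K_i\le-\log q(R_i\mid Z_i)$.

Put $\bar\xi_i=\E(\xi_i\mid R_i,Z_i)$ and $\mu_R=\E(R\xi)=\mu-\E\{\hat m(X)\xi\}$.
Apply \eqref{eq:stam} and \eqref{eq:shift} conditionally, with $w_i=R_i/\|\mathbf R\|$ and $\zeta_i=\xi_i-\bar\xi_i$:
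\[
\|\mathbf R\|^2K\le\sum_iR_i^2\bigl(K_i-\tfrac12\|\bar\xi_i\|^2\bigr)+\frac12\Bigl\|\sum_i(R_i\bar\xi_i-\mu_R)\Bigr\|^2.
\]
This also holds when $\mathbf R=0$.
The vectors $R_i\bar\xi_i$ are independent, square-integrable and have mean $\mu_R$.
The last term thus has expectation at most $\frac n2\E(R_1^2\|\bar\xi_1\|^2)$, which cancels against the first sum. Hence
\[
\E(\|\mathbf R\|^2K)\le n\sum_uu^2\,\E\{-q(u\mid Z)\log q(u\mid Z)\}\le n\sum_uu^2\{-q(u)\log q(u)\}=n\sigma^2J,
\]
by the concavity of $-x\log x$.
If $R\in\{\pm1\}$, then $\|\mathbf R\|^2=n\sigma^2$ and $J$ is the entropy of $R$, which is at most $\log2$.

For the last claim, let $\tilde R$ have mass function $u^2q(u)/\sigma^2$, so that $\E\tilde R^2=\nu\sigma^2$.
Then $J=H(\tilde R)+\E\log(\tilde R^2/\sigma^2)$, where $H$ is entropy.
The second term is at most $\log\nu$ by Jensen's inequality.
The first equals the differential entropy of $\tilde R/h$ plus an independent uniform variable on $[0,1]$.
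That sum has variance at most $\nu\sigma^2/h^2+1/12$, and the Gaussian law maximises entropy at a given variance. \qed

\subsection{Proof of Theorem~\ref{thm:fdp}}

For scores (b) and (c), $\mu_j$ has the sign of $\theta_j$.
Let $\mathcal N_0=\{j\in\mathcal J:A_j\ne0,\ A_j\mu_j\le0\}$.
A selected feature has $\hat d_j=\sign A_j$, so the false discoveries are the selected members of $\mathcal N_0$.
Fix $\varepsilon>0$ and define
\[
M\equiv\sup_{t>0}\bigl(|\{j\in\mathcal N_0:W_j\ge t\}|-(1+\varepsilon)|\{j\in\mathcal N_0:W_j\le-t\}|\bigr)\ge0.
\]
By \eqref{eq:sss},
\begin{equation}\label{eq:fdpM}
\mathrm{FDP}_{\rm dir}\,1\{|\hat{\mathcal S}|\ge k\}\le(1+\varepsilon)\alpha+M/k.
\end{equation}

Condition on $\mathbf R\ne0$, on $\mathbf Z$ and on the independent randomness in Condition~\ref{cond:mask}.
Suppose first that $\hat T$ has the law $Q=\N(n\mu/\|\mathbf R\|,I_p)$.
Given $(|\hat T_j|)_j$, the $A_j$ and the set $\mathcal N_0$ are fixed and the signs of the $\hat T_j$ are independent.
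For $j\in\mathcal N_0$, the probability that $W_j>0$ is at most $1/2$.

Visit $\mathcal N_0$ in decreasing order of $|W_j|$, adding $1$ for a positive statistic and $-(1+\varepsilon)$ for a negative one.
Each increment has mean at most $-\varepsilon/2$ and range $2+\varepsilon$.
By Hoeffding's lemma, the exponential of $u$ times the running sum is a supermartingale for $u=4\varepsilon/(2+\varepsilon)^2$.
Ville's inequality gives $Q(uM\ge x)\le e^{-x}$, so $\E_Qe^{uM/2}\le2$.

The variational inequality $\E_PF\le\KL(P\,\|\,Q)+\log\E_Qe^F$ now gives, under the true conditional law,
\[
\E(uM\mid\mathbf R,\mathbf Z)\le2K+2\log2.
\]
Let $\mathcal E=\{\|\mathbf R\|^2\ge n\sigma^2/2\}$.
Theorem~\ref{thm:kl} implies $\E(K1_{\mathcal E})\le2J$, so $\E(uM1_{\mathcal E})\le C_0$.
The bound $\E e^{-tR^2}\le\exp(-t\sigma^2+t^2\nu\sigma^4/2)$ at $t=1/(2\nu\sigma^2)$ gives $\PP(\mathcal E^c)\le e^{-n/(8\nu)}$.
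If $R\in\{\pm1\}$, then $\mathcal E$ is certain and $\E(uM)\le4\log2$.

Put $x=C_0/k$. Since $1/u=1/\varepsilon+1+\varepsilon/4$, the expectation of \eqref{eq:fdpM} over $\mathcal E$ is at most
\[
\alpha+x+\varepsilon(\alpha+x/4)+x/\varepsilon.
\]
The minimum over $\varepsilon$ is $\alpha+x+2\sqrt{x(\alpha+x/4)}\le\alpha+2\sqrt{\alpha x}+2x$.
Adding $\PP(\mathcal E^c)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Upper bound.}
Choose $\eta\in(0,1/2)$ with $(1-\eta)^2\ge\kappa(1+\eta)\sqrt{1+2\eta}$. Put
\[
\lambda=(1-\eta)n,\quad v=(1+2\eta)n,\quad r=\eta n,\quad L=\frac{\sqrt r}2,\quad D=\Bigl\lfloor\frac{\eta}{2\arcsin(1/L)}\Bigr\rfloor.
\]
Then $D$ is of order $\sqrt n$, and $b=D/(4L^2)=D/(\eta n)$ tends to zero.
Take $U$ from Lemma~\ref{lem:weights} and $\Gamma$ from Lemma~\ref{lem:interp}, with $\Gamma=0$ off $\Omega$.

The vanishing moments of $U$ and the relation $L/\sqrt r=1/2$ give $\Delta(r)\le2^{-D}$.
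Since $e^x-1\le xe^x$, for large $n$ we have
\[
\E\exp\Bigl(b\sum_{i\le N}U_i^2\Bigr)=\exp\bigl\{\lambda\E(e^{bU^2}-1)\bigr\}\le\exp\{bn(1-\eta^2)e^{2b}\}\le e^{bn}.
\]
As $v-r=(1+\eta)n$, Markov's inequality gives $\PP(\Omega^c)\le e^{-b\eta n}=e^{-D}$.

The vector $T_0=v^{-1/2}\Gamma\,1\{N\le n\}$ can be computed from $n$ observations.
By Lemma~\ref{lem:interp} and \eqref{eq:pois},
\[
\TV\bigl(T_0,\N(a\mu,I_p)\bigr)\le e^{-\eta^2n/2}+e^{-D}+n2^{-D}\le e^{-c\sqrt n},\qquad a\equiv\frac{\lambda\E U}{\sqrt v}\ge\kappa\sqrt n.
\]
Finally, let $\rho=\kappa\sqrt n/a$ and output $\rho T_0$ plus independent $\N(0,(1-\rho^2)I_p)$ noise.

\medskip
\emph{Lower bound.}
Put $a=\kappa\sqrt n$ and $p=\lceil(2\pi n/a)^2\rceil$.
Suppose $T$ is within distance $\delta$ of $\N(a\mu,I_p)$ under every law in $\mathcal P_p$.
For $I\subseteq[p]$, let $\chi_I(x)=\prod_{j\in I}\sign x_j$, with the convention $\sign0=1$ here.
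For $|I|$ odd and $|t|\le1$, consider the model
\[
Y\in\{\pm1\},\qquad\E(Y\mid\xi)=t\chi_I(\xi),
\]
and let $h_I(t)$ be the expectation of $\chi_I(T)$ in this model.
All these models coincide at $t=0$; write $\E_0$ for expectation there.
The likelihood ratio is $\prod_i\{1+tY_i\chi_I(\xi_i)\}$.
Hence $h_I$ is a polynomial of degree at most $n$, and
\[
h_I'(0)=\sum_{i=1}^n\E_0\{Y_i\chi_I(\xi_i)\chi_I(T)\}.
\]

Let $\phi=p^{-1/2}$.
Expanding the imaginary part of $\prod_j(\cos\phi+\mathrm i\sign x_j\sign z_j\sin\phi)$ gives
\[
\sin\Bigl(\phi\sum_j\sign x_j\sign z_j\Bigr)=\sum_{|I|\text{ odd}}c_I\chi_I(x)\chi_I(z),\qquad c_I=(-1)^{(|I|-1)/2}\cos^{p-|I|}\phi\,\sin^{|I|}\phi.
\]
The left side is bounded by one in absolute value, so
\begin{equation}\label{eq:budget}
\sum_{|I|\text{ odd}}c_Ih_I'(0)\le n.
\end{equation}
The coefficients satisfy $\sum_I|c_I|\le(1+\phi)^p\le e^{\sqrt p}$.
Also $\sum_jc_{\{j\}}\sim e^{-1/2}\sqrt p$, which exceeds $\sqrt p/2$ for large $n$.

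We bound each derivative by Bernstein's inequality: a polynomial $h$ of degree at most $D$ satisfies $|h'(0)|\le D\max_{[-1,1]}|h|$.
If $|I|\ge3$, then $\mu=0$ and $\chi_I$ has mean zero under the target law.
So $|h_I|\le2\delta$ on $[-1,1]$, and $|h_I'(0)|\le2n\delta$.

If $I=\{j\}$, then $\mu_j=t\sqrt{2/\pi}$.
So $h_I$ is within $2\delta$ of $F(t)=2\Phi(at\sqrt{2/\pi})-1$ on $[-1,1]$, and $F'(0)=2a/\pi$.
The function $F$ is entire and is bounded by $2\sqrt n\,e^{2n}$ on the complex circle $|t|=2$.
By Cauchy's estimates, its Taylor polynomial of degree $5n$ approximates it on $[-1,1]$ to within $2\sqrt n\,e^{2n}2^{-5n}$, which is at most $e^{-n}$ for large $n$.
Therefore $|h_{\{j\}}'(0)-2a/\pi|\le5n(2\delta+e^{-n})$.

Substituting these estimates into \eqref{eq:budget} gives
\[
n\ge\frac{a\sqrt p}\pi-5n(2\delta+e^{-n})e^{\sqrt p}\ge2n-5n(2\delta+e^{-n})e^{\sqrt p}.
\]
Thus $2\delta\ge e^{-\sqrt p}/5-e^{-n}$. Since $\sqrt p\le2\pi\sqrt n/\kappa+1$, the lower bound follows.

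\medskip
\emph{The case $\kappa>1$.}
Take $p=1$, and let $\psi(x)$ be $x$ truncated at a level high enough that $\kappa\E\{\xi\psi(\xi)\}>1$.
Compare the binary models $\E(Y\mid\xi)=0$ and $\E(Y\mid\xi)=n^{-1/2}\psi(\xi)$.
Under the first, the log likelihood ratio of the sample converges in law to $\N(-w^2/2,w^2)$, where $w^2=\E\psi(\xi)^2\le1$.
The total variation distance between the two samples therefore tends to $2\Phi(w/2)-1$.
The two Gaussian targets are at the strictly larger distance $2\Phi[\kappa\E\{\xi\psi(\xi)\}/2]-1$.
A randomised function cannot increase total variation, so $\liminf_n\delta^*(n,\kappa)$ is at least half the difference. \qed

\subsection{Proof of Proposition~\ref{prop:suff}}

Put $b=\Sigma^{1/2}\beta$, so that $\|b\|=w$.
Because $\tanh$ is odd, $Y$ is a fair sign independent of $V=Y\xi$.
The density of $V$ relative to $\gamma$ is $1+\tanh(b^\top x)=e^{b^\top x}/\cosh(b^\top x)$.
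Using $\log\cosh t\le t^2/2$,
\[
\KL\{\N(b,I_p)\,\|\,V\}=\E\log\cosh(w^2+b^\top G)-w^2/2\le w^4/2.
\]
By Pinsker's inequality, $(V_i)_{i\le n}$ is within distance $\sqrt n\,w^2/2$ of $n$ independent $\N(b,I_p)$ vectors.

Stein's identity gives $\mu=b\,\{1-\E\tanh^2(b^\top\xi)\}$, so $\|\mu-b\|\le w^3$.
Consequently $\|a_n\mu-\sqrt n\,b\|\le\sqrt n\,w^3+4w\sqrt{\log n}$.
By Theorem~\ref{thm:tv} and Pinsker's inequality,
\[
\TV\bigl(T,\N(\sqrt n\,b,I_p)\bigr)\le3/\sqrt n+\sqrt n\,w^3/2+2w\sqrt{\log n}.
\]

Draw independent standard Gaussian vectors $G_1,\dots,G_n$ with average $\bar G$, and independent fair signs $Y_i'$.
Set $V_i'=n^{-1/2}T+G_i-\bar G$ and $X_i'=Y_i'\Sigma^{1/2}V_i'$.
If $T$ had the law $\N(\sqrt n\,b,I_p)$, the $V_i'$ would be independent $\N(b,I_p)$ vectors.
The triangle inequality and $w\le1$ now give the stated bound for $(X_i',Y_i')_{i\le n}$. \qed

\end{document}
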